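# A Label-Efficient $L_p$ Canonical Calibration Error Estimator for All Log-Concave Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is canonically calibrated if its whole probability vector equals the conditional distribution of the label. With $K$ classes, estimating the deviation from this property takes $e^{\Omega(K)}$ labels in the worst case, even if the calibration map is Lipschitz and the distribution of the predictions is known. We show that this barrier disappears whenever the logits are log-concave, with no condition on their scale or covariance. Given the distribution of the predictions, our estimator attains accuracy $\varepsilon$ for every $L$-Lipschitz calibration map from $(KL/\varepsilon)^{\mathcal O((1+I)L^2/\varepsilon^2)}$ labels. Here $I\le\log K$ is the mutual information between a prediction and a label sampled from it. At fixed accuracy, this number is always quasi-polynomial in $K$, and it is polynomial when $I$ is bounded. For the $L_1$ error, the exponent is optimal up to a constant factor, already for Gaussian logits. In contrast, leave-one-out smoothing with nonnegative weights needs $e^{\Omega(K)}$ labels even for uniformly distributed predictions. The proof combines a multiscale transport inequality for the Dirichlet kernel with a trace bound for a Markov chain on simulated labels.

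## 1 Introduction

Neural classifiers often report probabilities that do not match observed frequencies (Guo et al., 2017). Top-label and marginal calibration examine one coordinate of the prediction at a time. Canonical calibration (Vaicenavicius et al., 2019) conditions on the entire vector, as a user who bases a decision on several class probabilities would need.

Popordanoska, Sayer and Blaschko (2022) introduced $ECE^{KDE}$, a Dirichlet kernel estimator of the $L_p$ canonical calibration error, with the aim of making this notion measurable for more than a few classes. Their analysis keeps $K$ fixed. Gopalan, Hu and Rothblum (2024) later proved that any estimator needs $e^{\Omega(K)}$ labels in the worst case. In their example the predictions are uniform on a known, well-separated set, on which every calibration map is $\mathcal O(1)$-Lipschitz. Lipschitz continuity and unlabeled data are therefore not enough.

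It is natural to expect the same cost for ordinary distributions on the simplex. Under the uniform distribution, for example, a sample of subexponential size contains no close pairs, so there is nothing to average locally.

We show that *quasi-polynomially many labels suffice for every log-concave distribution of the logits*. This class contains all Dirichlet and logistic-normal predictions, and every linear softmax layer applied to log-concave features of any dimension. It is closed under temperature and matrix scaling. Mixtures, such as one component per class, cost only a factor equal to the number of components. Table 1 compares the bounds.

**Table 1.** Labels needed to estimate the $L_1$ canonical calibration error to small constant accuracy $\varepsilon$, for $L$-Lipschitz calibration maps and a known distribution of predictions. Each entry is the worst case over its row.

| Predictions | Estimator | Labels | Reference |
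|---|---|---|---|
| Arbitrary | best possible | $e^{\Omega(K)}$ | Gopalan et al. (2024) |
| Uniform on the simplex | $ECE^{KDE}$, any bandwidth | $e^{\Omega(K)}$ | Proposition 4.1 |
| Log-concave logits, information $\le 1$ (includes uniform) | best possible | $K^{\Theta(L^2/\varepsilon^2)}$ | Theorems 3.3, 5.1 |
| All log-concave logits | best possible | $K^{\Theta(L^2\log K/\varepsilon^2)}$ | Theorems 3.3, 5.1 |

We make four contributions. 1. We estimate the $L_p$ canonical calibration error, and the calibration map itself, from quasi-polynomially many labels for all mixtures of log-concave logits. 2. We prove a lower bound with a matching exponent. 3. We construct a Markov kernel on the simplex that moves predictions very little and yet has few large eigenvalues. 4. We show that the leave-one-out form of $ECE^{KDE}$ escapes the curse of dimensionality with a signed kernel, and cannot do so with a nonnegative one.

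## 2 Related Work

**Calibration error estimation.** Lee et al. (2023) give minimax rates for testing calibration under Hölder smoothness with $K$ fixed. The corresponding sample sizes are exponential in $K$. Berta et al. (2026) bound $L_p$ calibration errors from below through a fitted recalibration map, with an accuracy that depends on the quality of the fit. Zhou et al. (2026) study bandwidth selection for the Dirichlet kernel and report increasing difficulty as $K$ grows. Gopalan et al. (2024) obtain polynomial complexity by weakening the notion of calibration. We keep the canonical notion and restrict the distribution of the predictions.

**Learning under a fixed distribution** is governed by metric entropy (Benedek and Itai, 1991), and can be carried out by minimum distance selection (Yatracos, 1985). Using noise stability to find a low-dimensional approximation is standard (Klivans et al., 2008). The number of large eigenvalues of a noise operator is its threshold rank (Arora et al., 2010). The closest result is that of Bizeul and Klartag (2025), who estimate the entropy of scalar, Euclidean-Lipschitz functions under isotropic log-concave measures. Their bounds do not cover our problem. The calibration map takes values in $\ell_1^K$, and its Lipschitz constant as a function of the whitened logits can be arbitrarily large.

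**Transport and localization.** Lemma 3.4 uses the argument of Maurey (1991) and Bobkov and Ledoux (2000). The telescoping of entropies in Lemma 3.5 comes from the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), and our sequence of posteriors is a localization scheme in the sense of Chen and Eldan (2022). Hermon and Salez (2023) build Markov chains from couplings of conditional distributions. Lemma 3.6 is a discrete analogue of heat trace comparisons for Riemannian submersions (Besson, 1986).

## 3 Methods

Let $K\ge2$, let $\triangle^K$ be the probability simplex in $\mathbb R^K$, and let $f:\mathcal X\to\triangle^K$ be a classifier. We write $u=f(x)$ for the prediction, $\mu$ for its law, $y$ for the one-hot label, and $g(u)=\mathbb E[y\mid u]$ for the calibration map. We observe $n$ independent copies $(u_i,y_i)$ of $(u,y)$. Logarithms are natural, $H$ is Shannon entropy, and $C,c>0$ are absolute constants.

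**Definition 3.1 (Calibration error).** For $p\ge 1$,
$$\operatorname{CE}_p(f)^p=\mathbb E\,\|g(u)-u\|_p^p .$$

**Definition 3.2.** A law $\mu$ on $\triangle^K$ is *logit-concave* if it is the law of $\operatorname{softmax}(z)$, where $z$ has a log-concave density on an affine subspace of $\mathbb R^K$. The *information* of a law $\mu$ is
$$\mathcal I(\mu)=H(\mathbb E u)-\mathbb E H(u)\in[0,\log K].$$
The map $g$ is *$(L,\delta)$-Lipschitz* if $\|g(a)-g(b)\|_1\le L\|a-b\|_1+\delta$ for all $a,b$ in some set of $\mu$-probability at least $1-\delta$.

**Theorem 3.3.** *Let $L,I,p\ge1$, $\varepsilon\in(0,1)$ and $\delta=\varepsilon/400$. Let $\mu_0$ be a mixture of $M$ logit-concave laws with $\mathcal I(\mu_0)\le I$. There is an estimator $\hat g:\triangle^K\to\triangle^K$, constructed from $\mu_0,L,I,\varepsilon$ and the sample, with the following property. Suppose that $\mu$ is within total variation distance $\delta$ of $\mu_0$, that $g$ is $(L,\delta)$-Lipschitz, and that*
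$$n\ge M\,(KL/\varepsilon)^{C I L^2/\varepsilon^2}.$$
*Then, with probability at least $0.9$,*
$$\int\|\hat g-g\|_1\,d\mu\le\varepsilon
\qquad\text{and}\qquad
\Bigl|\frac1n\sum_{j=1}^n\|\hat g(u_j)-u_j\|_p^p-\operatorname{CE}_p(f)^p\Bigr|\le p\varepsilon .$$

Finding $\mu_0$ requires no labels. For example, a mixture of $M$ nondegenerate Gaussians in dimension $K-1$ can be learned to total variation $\delta$, by a mixture of the same kind, from $\widetilde{\mathcal O}(MK^2/\delta^2)$ points (Ashtiani et al., 2020). If the logits $\log(u_k/u_K)$ follow such a mixture, its parameters need not be known in advance.

The rest of this section proves the theorem.

**Conditioning on simulated labels.** Let $d(u,u')=\|\sqrt u-\sqrt{u'}\|_2$ be the Hellinger distance. It satisfies $d^2\le2$ and $\|u-u'\|_1\le2d(u,u')$. Let $W$ be the associated quadratic Wasserstein distance, so that $W^2(\rho,\rho')$ is the minimum of $\mathbb E\,d(u,u')^2$ over couplings. Recall that $W^2$ is jointly convex.

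We use two elementary facts. If $v$ is the empirical distribution of $B$ labels drawn from $u$, then
$$\mathbb E\,d(v,u)^2\le\mathbb E\sum_k\frac{(v_k-u_k)^2}{u_k}\le \frac KB,
\qquad \mathbb E\|v-u\|_1\le\sqrt{K/B}. \tag{1}$$
If $u,u'$ are conditionally i.i.d. given some data, and $v$ is a function of those data, then
$$\mathbb E\,d(u,u')^2\le2\,\mathbb E\,d(u,v)^2. \tag{2}$$

Draw $u\sim\mu$, and then draw *simulated labels* $k_0,k_1,k_2,\dots$ independently from $u$. They are unrelated to $y$. Write $\mu_{k_1\dots k_m}$ for the conditional law of $u$ given $k_1,\dots,k_m$. Its density with respect to $\mu$ is proportional to $\prod_i u_{k_i}$. This is the Dirichlet kernel of Popordanoska et al. (2022), with bandwidth $1/m$, centered at the empirical distribution of the labels.

**Lemma 3.4.** *Let $\mu$ be logit-concave and $b=(k_1,\dots,k_m)$. Every law $\rho$ on $\triangle^K$ satisfies*
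$$m\,W^2(\rho,\mu_b)\le\operatorname{KL}(\rho\,\|\,\mu_b).$$

*Proof.* Let $u,u'$ have logits $z,z'$. Since $\sum_j\sqrt{u_ju_j'}=1-d(u,u')^2/2$,
$$\operatorname{softmax}\Bigl(\frac{z+z'}2\Bigr)_k=\frac{\sqrt{u_ku'_k}}{\sum_j\sqrt{u_ju'_j}}\ge e^{d(u,u')^2/2}\sqrt{u_ku_k'} .$$
The conditional density $q$ of the logits given $b$ is a log-concave function times $\prod_i u_{k_i}$. Hence
$$q\Bigl(\frac{z+z'}2\Bigr)\ge e^{m\,d(u,u')^2/2}\sqrt{q(z)q(z')}.$$
Let $\phi,\psi$ be continuous functions on $\triangle^K$ with $\phi(u)+\psi(u')\le m\,d(u,u')^2$ for all $u,u'$. The Prékopa–Leindler inequality, applied to $qe^\phi$, $qe^\psi$ and $q$, gives $\int e^\phi d\mu_b\int e^\psi d\mu_b\le1$. By the variational formula for relative entropy and Jensen's inequality,
$$\int\phi\,d\rho+\int\psi\,d\mu_b\le\operatorname{KL}(\rho\|\mu_b)+\log\!\int e^\phi d\mu_b+\log\!\int e^\psi d\mu_b\le \operatorname{KL}(\rho\|\mu_b).$$
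By Kantorovich duality, the supremum of the left side over $\phi,\psi$ is $mW^2(\rho,\mu_b)$. ∎

Applied directly, Lemma 3.4 bounds the mean squared effect of one more label by $\mathcal I(\mu)/m$, which is not summable. Applying it at all later scales gives a summable bound.

**Lemma 3.5.** *Let $\mu$ be logit-concave, and put $\beta_a^2=\mathbb E\,W^2(\mu_{k_1\dots k_a},\mu_{k_0k_1\dots k_a})$. Then*
$$\sum_{a\ge1}\beta_a^2\le12\,\mathcal I(\mu).$$

*Proof.* The conditional entropies $H_m=H(k_0\mid k_1,\dots,k_m)$ are nonincreasing and lie between $\mathbb EH(u)$ and $H(\mathbb Eu)$. For $m\ge a$, define the random measure
$$\rho_{a,m}=\mathbb E[\,\mu_{k_1\dots k_m}\mid k_0,k_1,\dots,k_a].$$
Then $\rho_{a,a}=\mu_{k_1\dots k_a}$. Let $u'$ be a fresh draw from $\mu_{k_1\dots k_m}$. Given $k_0,\dots,k_a$, the pair $(u,u')$ couples $\mu_{k_0\dots k_a}$ and $\rho_{a,m}$. So (1) and (2) give
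$$\mathbb E\,W^2(\mu_{k_0\dots k_a},\rho_{a,m})\le 2K/m\longrightarrow0\qquad(m\to\infty). \tag{3}$$

Both $\rho_{m,2m}$ and $\rho_{m,m}$ are mixtures of the measures $\mu_{k_1\dots k_{2m}}$ over the values of $k_{m+1},\dots,k_{2m}$. The mixing law is conditional on $k_0,\dots,k_m$ in the first case, and on $k_1,\dots,k_m$ in the second. By data processing, $\mathbb E\operatorname{KL}(\rho_{m,2m}\|\rho_{m,m})$ is at most the mutual information of $k_0$ and $(k_{m+1},\dots,k_{2m})$ given $k_1,\dots,k_m$. This equals $H_m-H_{2m}$.

Joint convexity of $W^2$ and Lemma 3.4 now give
$$\mathbb E\,W^2(\rho_{a,2m},\rho_{a,m})\le \mathbb E\,W^2(\rho_{m,2m},\rho_{m,m})\le\frac{H_m-H_{2m}}m .$$
Use the triangle inequality along $m=a,2a,4a,\dots$, together with (3):
$$\beta_a\le\sum_{j\ge0}2^{-j/2}\Bigl(\frac{H_{2^ja}-H_{2^{j+1}a}}a\Bigr)^{1/2}.$$
For every $x>0$, the sum of $1/a$ over the integers $a\in(x/2,x]$ is at most $1$. Thus, for each $j$,
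$$\sum_{a\ge1}\frac{H_{2^ja}-H_{2^{j+1}a}}a=\sum_{m\ge1}(H_m-H_{m+1})\sum_{m2^{-j-1}<a\le m2^{-j}}\frac1a\le\mathcal I(\mu).$$
Minkowski's inequality yields $\sum_a\beta_a^2\le(\sum_j2^{-j/2})^2\,\mathcal I(\mu)\le12\,\mathcal I(\mu)$. ∎

**A Markov chain on strings.** We will resample one simulated label at a time and transport the prediction accordingly. Such a move may change all later labels. The next lemma shows that this does not increase the heat trace beyond that of independent letters.

**Lemma 3.6.** *Let $\omega=(\omega_1,\dots,\omega_T)$ be a random string whose $i$-th letter takes at most $q_i$ values, and let $\Omega$ be its support. For each $i$, let $P_i$ be a Markov kernel on $\Omega$ that is reversible for the law of $\omega$. Assume that, from every state $\omega$, it keeps the prefix $\omega_{<i}$ and produces an $i$-th letter with law $\mathbb P(\omega_i=\cdot\mid\omega_{<i})$. Then $\mathcal L=\sum_i(\mathrm{Id}-P_i)$ satisfies, for all $t>0$,*
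$$\operatorname{tr}e^{-t\mathcal L}\le\prod_{i=1}^T\bigl(1+(q_i-1)e^{-t}\bigr).$$

*Proof.* For a prefix $b$ of length $i-1$, let $\Omega_b$ be the set of strings in $\Omega$ that extend it, with the conditional law. The kernels $P_j$, $j\ge i$, are self-adjoint on $L_2(\Omega_b)$. Let $Z(b)$ be the trace of $\exp(-t\sum_{j\ge i}(\mathrm{Id}-P_j))$ on this space. For a full string, $Z=1$.

Put $X=e^{-t(\mathrm{Id}-P_i)}$ and $Y=\exp(-t\sum_{j>i}(\mathrm{Id}-P_j))$. The operator $Y$ is positive semidefinite and block diagonal, with one block $Y_k$ on each $L_2(\Omega_{bk})$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for self-adjoint $A,A'$ (Bhatia, 1997). It gives
$$Z(b)\le\operatorname{tr}(XY)=\sum_k\operatorname{tr}(X_{kk}Y_k)\le\sum_k\|X_{kk}\|\,Z(bk).$$
The kernel $X$ applies $P_i$ a Poisson$(t)$ number of times. Its diagonal block $X_{kk}$ therefore has nonnegative entries, and all its row sums equal $e^{-t}+(1-e^{-t})\mathbb P(k\mid b)$. As $X_{kk}$ is self-adjoint, this number bounds its norm. Hence
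$$Z(b)\le\bigl(1+(q_i-1)e^{-t}\bigr)\max_kZ(bk),$$
and backward induction on $i$ finishes the proof. ∎

**Proposition 3.7.** *Let $\mu$ be a mixture of $M$ logit-concave laws with $\mathcal I(\mu)\le I$, where $I\ge1$, and let $\eta\in(0,1/2]$. There is a self-adjoint, positive semidefinite Markov operator $Q$ of finite rank on $L_2(\mu)$ such that:*

1. *if $u\sim\mu$ and $u'\sim Q(u,\cdot)$, then $\mathbb E\|u-u'\|_1\le\eta$;*
2. *for every $s>0$, at most $3M(K/\eta)^{CIs/\eta^2}$ eigenvalues of $Q$ are $\ge e^{-s}$.*

*If $M=1$, the kernel of $Q$ with respect to $\mu$ is a polynomial in $(u,u')$.*

*Proof.* Let $m=K^2$, $T=m+K$ and $B=\lceil16K^3/\eta^2\rceil$. Draw a mixture component, draw $u$ from it, and simulate $m+B$ labels. Form a string $\omega$ of length $T$:

- $\omega_1$ records the component and the first label;
- $\omega_2,\dots,\omega_m$ are the next $m-1$ labels;
- $\omega_{m+k}$, for $k\le K$, counts class $k$ among the last $B$ labels.

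Let $v(\omega)=(\omega_{m+1},\dots,\omega_T)/B\in\triangle^K$. For a prefix $b$, let $\mu_b$ be the conditional law of $u$, and put $w_i^2=\mathbb E\,W^2(\mu_{\omega_{<i}},\mu_{\omega_{\le i}})$.

We have $w_1^2\le2$. Lemma 3.5, applied in each component, gives $\sum_{i=2}^mw_i^2\le12I$, because the average information of the components is at most $\mathcal I(\mu)$ by concavity of $H$. For $i>m$ the prefix contains $m$ labels, so the independent coupling and (1), (2) give $w_i^2\le2K/m$. Therefore
$$\sum_{i=1}^Tw_i^2\le4+12I\le16I. \tag{4}$$

*The chain.* For each $i$, generate two pairs $(\omega,u)$ and $(\omega',u')$ as follows. Draw a prefix $b$ of length $i-1$, and a point $u_0\sim\mu_b$. Then perform these steps twice, independently:

- draw a letter $k\sim\mathbb P(\cdot\mid b)$, independently of $u_0$;
- draw $u$ given $u_0$ from a fixed optimal coupling of $\mu_b$ and $\mu_{bk}$;
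- complete $bk$ to a string, using the conditional law of the remaining letters given $u$ and $bk$.

Both pairs have the original joint law, and they are exchangeable. Given $b$, the letter $\omega'_i$ is independent of $\omega$. The conditional law $P_i$ of $\omega'$ given $\omega$ thus satisfies the assumptions of Lemma 3.6. Let $\mathcal L$ be the operator defined there.

*Displacement.* By (2), $\mathbb E\,d(u,u')^2\le2w_i^2$. With (1) and the triangle inequality,
$$\mathbb E\,d\bigl(v(\omega),v(\omega')\bigr)^2\le4w_i^2+8K/B .$$
Sum over $i$ and use (4). Since $8KT\le B$, this gives $2\langle\sqrt v,\mathcal L\sqrt v\rangle\le65I$, where operators act coordinatewise.

Let $\omega^0,\omega^t$ be the states at times $0$ and $t$ of the stationary chain with generator $-\mathcal L$. As $\mathrm{Id}-e^{-t\mathcal L}\preceq t\mathcal L$,
$$\mathbb E\,d\bigl(v(\omega^0),v(\omega^t)\bigr)^2\le65It,
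\qquad\text{so}\qquad
\mathbb E\|v(\omega^0)-v(\omega^t)\|_1\le17\sqrt{It}.$$
Choose $t=\eta^2/(34^2I)$. Let $S\phi(\omega)=\mathbb E[\phi(u)\mid\omega]$, and define
$$Q=S^*e^{-t\mathcal L}S.$$
One step of $Q$ draws $\omega^0$ given $u$, runs the chain for time $t$, and draws $u'$ given $\omega^t$. By (1), $\mathbb E\|u-u'\|_1\le\eta/2+2\sqrt{K/B}\le\eta$.

*Eigenvalues.* The first letter takes at most $MK$ values, and every other letter takes at most $B+1$. At time $t_0=\log(T(B+1))$, Lemma 3.6 gives $\operatorname{tr}e^{-t_0\mathcal L}\le M(1+1/T)^T\le3M$. Hence $\mathcal L$ has at most $3M(T(B+1))^{s/t}$ eigenvalues in $[0,s/t]$. Since $S$ is a contraction, the ordered eigenvalues of $Q$ are at most those of $e^{-t\mathcal L}$. This proves the second claim.

Finally, the kernel of $Q$ is a linear combination of the products $\mathbb P(\omega\mid u)\,\mathbb P(\omega'\mid u')$. For $M=1$ these are monomials. ∎

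**The estimator.** We embed $\ell_1$ distances as squared Euclidean distances, so that the spectral bound applies to vector-valued maps.

*Proof of Theorem 3.3.* Apply Proposition 3.7 to $\mu_0$ with $\eta=\varepsilon/(200L)$, so that $\delta=L\eta/2$. Let $(u,u')$ be the resulting pair. Let $V$ be the span of the eigenfunctions of $Q$ with eigenvalue at least $1/2$. For every $\phi\in L_2(\mu_0)$,
$$\operatorname{dist}(\phi,V)^2\le2\langle\phi,(\mathrm{Id}-Q)\phi\rangle=\mathbb E\bigl(\phi(u)-\phi(u')\bigr)^2. \tag{5}$$

Call a Borel map $\gamma:\triangle^K\to\triangle^K$ *admissible* if $\mathbb E\|\gamma(u)-\gamma(u')\|_1\le5.5L\eta$. The exceptional set for $g$ has $\mu_0$-probability at most $2\delta$. Hence $\mathbb E\|g(u)-g(u')\|_1\le L\eta+\delta+8\delta$, and $g$ is admissible.

*A finite cover.* Let $B_0=\lceil K/\eta\rceil$, and define $\Phi:\triangle^K\to\mathbb R^{KB_0}$ by
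$$\Phi(a)_{kl}=B_0^{-1/2}\,\mathbf 1\{a_k\ge l/B_0\},\qquad 1\le k\le K,\quad 1\le l\le B_0 .$$
Then $\|\Phi(a)\|_2\le1$, and $\|\Phi(a)-\Phi(b)\|_2^2$ is within $\eta$ of $\|a-b\|_1$. For admissible $\gamma$, (5) shows that $\Phi\circ\gamma$ is within $\sqrt{6.5L\eta}$ of its projection on $V^{KB_0}$. This projection lies in the unit ball.

Partition the ball into at most $(1+4/\sqrt\eta)^{KB_0\dim V}$ cells of diameter at most $\sqrt\eta$. For each cell that contains the projection of an admissible map, choose one such map. Let $\mathcal G$ be the set of chosen maps. By Proposition 3.7,
$$\log|\mathcal G|\le M(KL/\varepsilon)^{CIL^2/\varepsilon^2}.$$
The map $\gamma^*\in\mathcal G$ chosen for the cell of $g$ satisfies
$$\int\|g-\gamma^*\|_1\,d\mu_0\le(2\sqrt{6.5}+1)^2L\eta+\eta\le39L\eta .$$
Replacing $\mu_0$ by $\mu$ adds at most $2\delta$. Thus $\int\|g-\gamma^*\|_1\,d\mu\le40L\eta=\varepsilon/5$.

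*Selection.* Let $\mathcal S$ be the set of coordinatewise sign functions $\operatorname{sign}(\gamma-\gamma')$ with $\gamma,\gamma'\in\mathcal G$. Define
$$\hat g\in\arg\min_{\gamma\in\mathcal G}\ \max_{s\in\mathcal S}\ \Bigl|\frac1n\sum_{i=1}^n\langle s(u_i),\,y_i-\gamma(u_i)\rangle\Bigr|. \tag{6}$$
Consider the averages in (6), together with the averages of $\|\gamma(u_i)-u_i\|_p^p$ for $\gamma\in\mathcal G$. There are at most $2|\mathcal G|^3$ of them, and all summands lie in $[-2,2]$. By Hoeffding's inequality and the assumption on $n$, they are all within $\varepsilon/10$ of their means with probability at least $0.9$.

On this event, the objective in (6) is at most $3\varepsilon/10$ at $\gamma^*$, and hence also at $\hat g$. Take $s=\operatorname{sign}(\hat g-\gamma^*)$. With expectations over a fresh pair $(u,y)$,
$$\int\|\hat g-\gamma^*\|_1\,d\mu=\mathbb E\langle s(u),y-\gamma^*(u)\rangle-\mathbb E\langle s(u),y-\hat g(u)\rangle\le\frac\varepsilon5+\frac{4\varepsilon}{10}.$$
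So $\int\|\hat g-g\|_1\,d\mu\le0.8\varepsilon$. For $a,b\in[-1,1]^K$ we have $\bigl|\|a\|_p^p-\|b\|_p^p\bigr|\le p\|a-b\|_1$. The estimate of $\operatorname{CE}_p(f)^p$ therefore has error at most $0.8p\varepsilon+0.1\varepsilon\le p\varepsilon$. ∎

## 4 Comparison with $ECE^{KDE}$

Before debiasing, the $L_1$ estimator of Popordanoska et al. (2022) has the form
$$\widehat{\operatorname{CE}}_1=\frac1n\sum_{j=1}^n\Bigl\|\sum_{i\ne j}a_{ji}\,y_i-u_j\Bigr\|_1, \tag{7}$$
where the $a_{ji}$ are normalized Dirichlet kernel weights.

Consider the uniform law on the simplex, from which their synthetic experiments start. It is logit-concave, since its logits can be taken to be logarithms of independent exponential variables. By Jensen's inequality, its information is at most $\log(K\,\mathbb E\|u\|_2^2)\le\log2$. Theorem 3.3 thus needs only polynomially many labels for this law. Local averaging needs exponentially many.

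**Proposition 4.1.** *Let $\mu$ be uniform on $\triangle^K$ and let $f$ be perfectly calibrated. Let the weights $a_{ji}\ge0$, with $\sum_{i\ne j}a_{ji}=1$, be arbitrary functions of $u_1,\dots,u_n$. Then*
$$\mathbb E\,\widehat{\operatorname{CE}}_1\ge2\Bigl(1-\frac1K\Bigr)^K-\sqrt{\frac{2\log n}{K+1}} .$$
*In particular, the bias is at least $1/4$ whenever $2\le n\le e^{K/32}$.*

*Proof.* Let $\bar u=(1/K,\dots,1/K)$ and $s=\operatorname{sign}(u_j-\bar u)$. Test the $j$-th vector in (7) against $-s$ and average over the labels. Its expected norm is at least
$$\mathbb E\|u_j-\bar u\|_1-\mathbb E\max_{i\ne j}\langle s,u_i-\bar u\rangle .$$
The first term equals $2K\int_{1/K}^1(1-t)^{K-1}dt=2(1-1/K)^K\ge1/2$.

Given $u_j$, each $\langle s,u_i-\bar u\rangle$ is twice a centered $\operatorname{Beta}(\alpha,K-\alpha)$ variable, where $\alpha$ is the number of positive entries of $s$. This Beta law is sub-Gaussian with variance proxy $1/(4(K+1))$ (Marchal and Arbel, 2017). The expected maximum is therefore at most $\sqrt{2\log n/(K+1)}$. ∎

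The proposition covers every bandwidth chosen from the predictions, including by leave-one-out likelihood. Allowing negative weights removes the obstruction.

**Proposition 4.2.** *In the setting of Theorem 3.3, let $\mu=\mu_0$. There is a symmetric kernel $\kappa$, not depending on $g$, such that (7) with $a_{ji}=\kappa(u_j,u_i)/(n-1)$ satisfies $\mathbb E|\widehat{\operatorname{CE}}_1-\operatorname{CE}_1(f)|\le\varepsilon$ whenever*
$$n\ge M(KL/\varepsilon)^{CIL^2\log(KL/\varepsilon)/\varepsilon^2}.$$
*For $M=1$, the kernel is a polynomial.*

*Proof.* Take $\eta=\varepsilon/(200L)$ and $Q$ as before, with eigenvalues $\lambda_l$ and orthonormal eigenfunctions $\phi_l$. For $M=1$, the eigenfunctions with $\lambda_l>0$ are polynomials. Let $\kappa(u,u')=\sum_l\lambda_l\phi_l(u)\phi_l(u')$, summed over the $N$ eigenvalues that are at least $\eta/\sqrt K$.

In expected $\ell_1$ norm, the inner sum in (7) differs from $g(u_j)$ by at most the sum of three terms:

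- Replacing $g$ by $Qg$ costs at most $5.5L\eta$, by admissibility.
- Dropping the small eigenvalues costs at most $\sqrt K\cdot\eta/\sqrt K=\eta$, since $\mathbb E\|g(u)\|_2^2\le1$.
- Sampling costs at most $\sqrt{KN/(n-1)}$, since $\|y_i\|_2=1$ and $\mathbb E\,\kappa(u_j,u_i)^2\le N$.

The outer average adds at most $n^{-1/2}$. The claim follows from Proposition 3.7 with $s=\log(\sqrt K/\eta)$. ∎

This estimator uses $\mathcal O(n^2)$ kernel evaluations, as $ECE^{KDE}$ does. Its exponent is larger than that of Theorem 3.3 by one logarithm.

## 5 Optimality of the exponent

**Theorem 5.1.** *There are absolute constants $c,\varepsilon_0,K_0>0$ with the following property. Let $K\ge K_0$, $1\le I\le\log K$, $L\ge2$, $0<\varepsilon\le\varepsilon_0$ and $L/\varepsilon\le K^{1/40}$. Then there is a law $\mu$ with Gaussian logits and $\mathcal I(\mu)\le I$ for which the following holds. Any estimator that knows $\mu$, and is within $\varepsilon$ of $\operatorname{CE}_1(f)$ with probability at least $0.9$ for every $(L,0)$-Lipschitz $g$, needs*
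$$n\ge K^{cIL^2/\varepsilon^2}.$$

Appendix A contains the proof. The logits there have low rank, and the calibration map is perturbed by random functions of high degree.

Let $n^*$ be the number of labels needed to estimate $\operatorname{CE}_1(f)$, in the worst case over known logit-concave laws of information at most $I$. In the range of Theorem 5.1, the two theorems give
$$\log n^*=\Theta\Bigl(\frac{I\,L^2\log K}{\varepsilon^2}\Bigr).$$
Taking $I=\log K$ shows that no polynomial bound holds for all log-concave logits, or even for all Gaussian logits.

## 6 Conclusion

For log-concave logits, the canonical calibration error can be estimated from quasi-polynomially many labels. We determined the worst-case exponent for the $L_1$ error up to a constant factor. It is governed by the information in the predictions, and the scale of the logits plays no further role. Nonnegative local averaging cannot achieve this.

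Our guarantees concern the number of labels. We do not give an efficient algorithm for constructing $\mathcal G$ or $\kappa$, and for general log-concave logits we do not bound the unlabeled data needed to find $\mu_0$. Whether both costs can be made quasi-polynomial remains open.

## Appendix A. Proof of Theorem 5.1

Write $|\cdot|$ for the Euclidean norm, and set
$$J=\lfloor\sqrt K\rfloor,\qquad R=\lfloor\sqrt K/2\rfloor,\qquad D=\lfloor K^{1/8}\rfloor,$$
$$\sigma^2=I/32,\qquad \Lambda=20e^{4\sigma^2},\qquad r=\lfloor10^{-10}\sigma^2L^2/\varepsilon^2\rfloor .$$
For small $\varepsilon_0$ and large $K_0$, the assumptions imply $\Lambda\le20K^{1/8}$, $r\le K^{1/16}/4$, and
$$r\ge\max\{1,\ \sigma^2,\ cIL^2/\varepsilon^2\},\qquad r^3D\le R,\qquad 2r/D\le K^{-1/16}. \tag{8}$$

### A.1 The distribution of the predictions

Let $\theta\sim N(0,\sigma^2\mathrm{Id}_D/D)$. Given $\xi_1,\dots,\xi_J\in\mathbb R^D$, define
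$$v(\theta)=\operatorname{softmax}\bigl((\langle\xi_k,\theta\rangle)_{k\le J}\bigr),\qquad F(v)=\sum_k\min(v_k,\Lambda/J).$$
The function $F$ is $1$-Lipschitz in $\ell_1$.

Choose $4$-Lipschitz cutoffs $\chi_1,\chi_2:\mathbb R\to[0,1]$. The first vanishes on $(-\infty,1/2]$ and equals $1$ on $[3/4,\infty)$. The second vanishes outside $[1/2,2]$ and equals $1$ on $[3/4,3/2]$. Put
$$\chi(\theta)=\chi_1\bigl(F(v(\theta))\bigr)\,\chi_2(|\theta|/\sigma).$$

**Lemma A.1.** *For large $K$, the vectors $\xi_k$ can be chosen so that:*

1. *the law of $v(\theta)$ has information at most $I$;*
2. *$\mathbb E\chi(\theta)\ge1/2$;*
3. *if $\chi(\theta)>0$, then $\|v(\theta)-v(\theta')\|_1\ge\frac1{18}\min(1,|\theta-\theta'|)$ for every $\theta'\in\mathbb R^D$.*

*Proof.* Draw the $\xi_k$ independently from the standard Gaussian law $\mathsf N$. Let $\mathsf P$ be their empirical measure, and write $z_k=\langle\xi_k,\theta\rangle$.

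*Claim 1.* The information is at most the mean relative entropy of $v$ from the uniform vector. This is $\mathbb E_\theta[\sum_kv_kz_k-\log(J^{-1}\sum_ke^{z_k})]$. Average also over the $\xi_k$. Gaussian integration by parts bounds the first term by $\mathbb E|\theta|^2=\sigma^2$, and the logarithm has nonnegative mean by Jensen's inequality. By Markov's inequality, claim 1 holds with probability at least $31/32$.

*A uniform estimate.* Let $\ell_\theta(\xi)=e^{\langle\xi,\theta\rangle-|\theta|^2/2}$ and $Z_\theta=\mathsf P\ell_\theta$. Then
$$v_k(\theta)=\frac{\ell_\theta(\xi_k)}{JZ_\theta},\qquad F(v(\theta))=\mathsf P\min(\ell_\theta/Z_\theta,\Lambda).$$
Let $E$ range over $\mathbb R^D$ and the complements of slabs. Intersections of such sets with halfspaces have VC dimension $\mathcal O(D)$. The expected uniform deviation between $\mathsf P$ and $\mathsf N$ on them is thus $\mathcal O(\sqrt{D/J})=o(1/\Lambda)$ (Vershynin, 2018, Section 8.3). Integrating over level sets shows that, with probability tending to $1$,
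$$\bigl|(\mathsf P-\mathsf N)[\min(t\ell_\theta,\Lambda)\mathbf 1_E]\bigr|\le\tfrac1{20}\qquad\text{for all }\theta,\ t>0,\ E. \tag{9}$$
For $|\theta|\le2\sigma$, we have $\mathsf N(\ell_\theta-\Lambda)_+\le\mathsf N\ell_\theta^2/\Lambda=e^{|\theta|^2}/\Lambda\le1/20$. For such $\theta$, (9) gives
$$\mathsf P[\min(\ell_\theta,\Lambda)\mathbf 1_E]\ge N(\theta,\mathrm{Id})(E)-\tfrac1{10}. \tag{10}$$

*Claim 2.* Suppose $|\theta|/\sigma\in[3/4,3/2]$ and $Z_\theta\le6/5$. Then (10) gives $F(v(\theta))\ge\frac56\cdot\frac9{10}=\frac34$, so $\chi(\theta)=1$. The joint probability of these two conditions tends to $1$. Indeed, $D\to\infty$, and for fixed $|\theta|\le2\sigma$ the variable $Z_\theta$ has mean $1$ and variance at most $K^{1/8}/J$. By Markov's inequality, claim 2 holds with probability tending to $1$.

*Claim 3.* Suppose $\chi(\theta)>0$. Then $|\theta|\le2\sigma$, and (9) gives $1/2\le F(v(\theta))\le1/Z_\theta+1/20$. Hence $Z_\theta\le3$.

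Let $\Delta=\theta'-\theta\neq0$. For some $b\in\mathbb R$ and all $k$, we have $v_k(\theta')=v_k(\theta)e^{\langle\xi_k,\Delta\rangle-b}$. The set $E=\{\xi:|\langle\xi,\Delta\rangle-b|\ge|\Delta|/2\}$ has $N(\theta,\mathrm{Id})$-measure at least $1-1/\sqrt{2\pi}\ge0.6$. By (10), the classes with $\xi_k\in E$ have total $v(\theta)$-mass at least $1/6$. Therefore
$$\|v(\theta)-v(\theta')\|_1\ge\tfrac16\bigl(1-e^{-|\Delta|/2}\bigr)\ge\tfrac1{18}\min(1,|\Delta|).$$
For large $K$, all three claims hold together with positive probability. ∎

Fix such vectors. Index $2JR\le K$ classes by $(k,l,\pm)$, and let
$$u_{k,l,\pm}=\frac{v_k(\theta)}{2R}.$$
The logits are Gaussian, and the information and all $\ell_1$ distances are those of $v$.

To obtain exactly $K$ classes, split one class into equal parts, both in $u$ and in the calibration maps below. This preserves the properties just listed and the value of $\operatorname{CE}_1$, and adds only independent noise to the data. We may therefore ignore the splitting.

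### A.2 Random calibration maps

Let $\Gamma_1,\dots,\Gamma_R\in(\mathbb R^D)^{\otimes r}$ have i.i.d. standard Gaussian entries. For a unit vector $a$, put $G_l(a)=\langle\Gamma_l,a^{\otimes r}\rangle$. Define
$$s_l(\theta)=\chi(\theta)\sin G_l(\theta/|\theta|),\qquad g^\Gamma_{k,l,\pm}=\frac{v_k(\theta)}{2R}\bigl(1\pm15\varepsilon\,s_l(\theta)\bigr),$$
with $s_l(0)=0$. For $\varepsilon\le1/15$, this is a probability vector.

**Lemma A.2.** *With probability at least $0.8$, $g^\Gamma$ is a well-defined $L$-Lipschitz function of $u$ on the range of $u$, and its $L_1$ calibration error is at least $3\varepsilon$.*

*Proof.* We use Chevet's inequality (Vershynin, 2018, Section 8.7) in the following form. For a standard Gaussian matrix $\Gamma$ with $R$ rows and a bounded set $\mathcal T$,
$$\mathbb E\sup_{\tau\in\mathcal T}|\Gamma\tau|\le\sqrt R\,\sup_{\tau\in\mathcal T}|\tau|+\mathbb E\sup_{\tau\in\mathcal T}\langle\Gamma_1,\tau\rangle .$$
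Iterating it over the $r$ factors gives $\mathbb E\sup\langle\Gamma_1,a_1\otimes\dots\otimes a_r\rangle\le r\sqrt D$, where the supremum is over unit vectors.

Let $\mathcal T$ consist of the tensors $(a^{\otimes r}-b^{\otimes r})/|a-b|$ for distinct unit vectors $a,b$. Each has norm at most $\sqrt r$, because $1-\langle a,b\rangle^r\le r(1-\langle a,b\rangle)$. By telescoping, each is also a sum of $r$ rank-one tensors of unit norm. So (8) gives
$$\mathbb E\sup_{\tau\in\mathcal T}|\Gamma\tau|\le\sqrt{Rr}+r^2\sqrt D\le2\sqrt{Rr}.$$
By the Markov and Cauchy–Schwarz inequalities, with probability at least $0.9$,
$$\frac1R\sum_l|G_l(a)-G_l(b)|\le20\sqrt r\,|a-b|\qquad\text{for all unit }a,b. \tag{11}$$

Assume (11), and take $\theta,\theta'$ with $\chi(\theta)>0$. Write $v,v'$ for their images and $\Delta=\theta'-\theta$. Since $|\theta|\ge\sigma/2$, the corresponding unit vectors are within $4|\Delta|/\sigma$ of each other. The functions $\chi_2(|\theta|/\sigma)\sin G_l(\theta/|\theta|)$ therefore change, on average over $l$, by at most
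$$\min\Bigl(2,\ \frac{4|\Delta|}\sigma+\frac{80\sqrt r\,|\Delta|}\sigma\Bigr)\le\frac{84\sqrt r}\sigma\min(1,|\Delta|).$$
If $\theta'=0$, only the term from the cutoff is needed. Adding the change in $\chi_1$ and using Lemma A.1, we obtain
$$\frac1R\sum_l|s_l(\theta)-s_l(\theta')|\le\frac{1516\sqrt r}\sigma\,\|v-v'\|_1 .$$
This inequality is symmetric in $\theta,\theta'$, and trivial when $\chi$ vanishes at both points. It therefore holds for all pairs. Thus $g^\Gamma$ is a function of $u$, with Lipschitz constant at most
$$1+15\varepsilon\cdot1516\sqrt r/\sigma\le1+L/4\le L.$$

The calibration error of $g^\Gamma$ is $15\varepsilon R^{-1}\sum_l\mathbb E_\theta|s_l(\theta)|$. The $R$ summands are i.i.d. and lie in $[0,1]$. For $X\sim N(0,1)$, their mean is at least $\frac12\mathbb E\sin^2X=(1-e^{-2})/4>0.21$. By Chebyshev's inequality, their average exceeds $1/5$ with probability at least $0.9$ when $K$ is large. ∎

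### A.3 Indistinguishability

Let $\mathbb P_0$ be the law of the sample when $g(u)=u$. Let $\mathbb P_1$ be its law under $g^\Gamma$, averaged over $\Gamma$. We may also reveal $\theta_1,\dots,\theta_n$ to the estimator. Write the labels as $(k_i,l_i,\pm_i)$. The variables $(\theta_i,k_i,l_i)$ have the same law in both cases and are independent of $\Gamma$. Condition on them, and put $a_i=\theta_i/|\theta_i|$.

Under $\mathbb P_1$, the vector $X=(G_{l_i}(a_i))_{i\le n}$ is centered Gaussian. Its covariance $\Sigma$ has unit diagonal and satisfies $|\Sigma_{ij}|\le|\langle a_i,a_j\rangle|^r$. Given $X$, the signs are independent, with means $15\varepsilon\chi(\theta_i)\sin X_i$.

If $\Sigma$ is replaced by the identity, the signs become independent and uniform, as under $\mathbb P_0$. The conditional total variation distance is therefore at most
$$\operatorname{TV}\bigl(N(0,\Sigma),N(0,\mathrm{Id})\bigr)\le2\|\Sigma-\mathrm{Id}\|_F .$$
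The last inequality is trivial if the Frobenius norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and the bound $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

For independent uniform unit vectors,
$$\mathbb E\langle a_1,a_2\rangle^{2r}=\frac{1\cdot3\cdots(2r-1)}{D(D+2)\cdots(D+2r-2)}\le\Bigl(\frac{2r}D\Bigr)^r .$$
By (8), it follows that $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le2nK^{-r/32}$.

An estimator as in the theorem exceeds $\varepsilon$ with probability at most $0.1$ under $\mathbb P_0$. By Lemma A.2, it exceeds $\varepsilon$ with probability at least $0.8\cdot0.9$ under $\mathbb P_1$. Hence $2nK^{-r/32}\ge0.62$, so $n\ge K^{r/32}/4$. Together with (8), this proves Theorem 5.1. ∎
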